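# Adaptive Tracking of Stochastic Nonlinear Systems with Zero Escape Risk, and Minimal Long-Run Cost for Zero-Entropy Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akbari, Nino, Patil, and Dixon state that a deep neural network (DNN) controller keeps the tracking error and the input of an uncertain Itô system bounded for all time, up to an escape risk. Under persistent noise no controller can do this, which raises the question of how much effort confinement requires. This paper constructs one randomized DNN controller for fully actuated systems with unknown continuous drift, unknown continuous control effectiveness of known direction, unknown locally Lipschitz (possibly degenerate) diffusion, and unknown bounded time-varying covariance. Given the reference and an error funnel in advance, the controller keeps the error in the funnel with probability one. If the covariance signal has zero entropy on the time scale of the funnel, then its average quadratic cost on that time scale almost surely matches that of the best confining controller that knows the model and the entire covariance signal. This covers periodic covariances in funnels of constant width, and all uniformly continuous covariances in funnels that shrink to zero. Accepting an escape risk does not lower the average cost on the paths that remain confined. Zero entropy cannot be replaced by any positive entropy bound. The optimality is asymptotic, and no learning rate or computational efficiency is claimed.

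## I. Introduction

Persistent noise changes what a tracking controller can guarantee, because an excursion that is unlikely in any one interval eventually occurs. Consider the control-affine system

$$
dx=\big(f(x)+g_1(x)u\big)dt+g_2(x)\Sigma(t)\,d\omega ,\tag{1}
$$

whose state should follow a reference $x_d$. Stabilization under an unknown covariance $\Sigma$ is studied in [2]. In [1], the functions $f$ and $g_2$ are also unknown and unstructured, and the noise need not vanish on the reference. Theorem 1 of [1] asserts that, under gain and feasibility conditions, a Lyapunov-based DNN controller keeps the errors in a ball on $[t,\infty)$ with probability at least $1-\vartheta$, where $\vartheta$ is the *escape risk*. Three difficulties remain.

- **Infinite horizons.** The assertion in [1] fails under persistent noise (Proposition 1 below). Tight containment estimates are available on finite horizons [3], [4]. For a known model, unbounded feedback gives invariance with probability one [5], [6]. Funnel control needs no model. It was developed for deterministic plants [7] and has been applied to the mean of a diffusion [8].
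- **The cost of confinement.** Invariance alone says nothing about whether the effort is close to minimal. Optimal control under almost sure state constraints is treated in [9] for a known, time-invariant, nondegenerate model. Adaptive controllers approach the optimal average cost for ergodic Markov models [10], for diffusions [11], and for discrete-time models that include DNNs [12], but without an almost sure constraint on the error. Safe identification of diffusions is studied in [13].
- **Unknown time variation.** With a moving reference, a shrinking tolerance, and an unknown signal $\Sigma(t)$, there is no stationary problem whose solution can be learned. A controller that foresees $\Sigma$ may also have a real advantage.

The contributions of this paper are as follows.

1. For fully actuated plants satisfying Assumptions 1 and 2, one controller has zero escape risk for a prescribed error bound $\rho(t)$. If $\Sigma$ has zero entropy, the controller also attains the long-run cost of the best confining controller that knows $f,g_1,g_2$ and all of $\Sigma$ (Theorem 1). In particular, for persistent noise with uniformly continuous $\Sigma$, the error converges to zero almost surely at any prescribed rate, with cost asymptotic to the minimum.
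2. For every bounded $\Sigma$, the same benchmark is a pathwise lower bound for every controller on the event that it meets the error bound asymptotically. Thus a positive escape risk saves nothing in the long run on successful paths.
3. The entropy threshold is sharp. Under any positive entropy bound, controllers without preview of $\Sigma$ can be worse than the benchmark by an arbitrarily large factor (Theorem 2).

The controller differs from that of [1], and several ingredients are borrowed. Confinement uses a funnel-type reciprocal barrier [5], [7], and is not by itself claimed as new. The update law is the exponential-weights rule of [14]; rules of this kind are used to select among controllers in [15]. The link between entropy and prediction comes from [16], and approximation by sampled controls is standard [17]. The main technical step is Lemma 3. It moves an arbitrary competing trajectory strictly inside the funnel at a small cost per unit time, without ellipticity or stationarity.

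## II. Notation

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a matrix of full row rank, $A^+=A^\top(AA^\top)^{-1}$. Also, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The letter $C$ denotes a constant that may change between occurrences. It depends only on the problem data in Section III, and not on time or on the parameters introduced in Section IV.

The martingale strong law is used in the following form: martingale differences $D_i$ with $\sum_i \mathrm E D_i^2/i^2<\infty$ satisfy $i^{-1}\sum_{j\le i}D_j\to0$ almost surely (a.s.).

### A. Deep Neural Network Model

A DNN is a finite composition of affine maps and a fixed coordinatewise activation. The activation is locally Lipschitz and is not a polynomial; swish is an example. Depth and width are arbitrary, and all weights and biases are rational, so there are countably many DNNs. Networks with one hidden layer and real weights are uniformly dense in the continuous functions on any compact set [18]. By continuity in the weights, these DNNs are dense as well.

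## III. Dynamics and Control Objective

In (1), $x\in\mathbb R^n$ is measured, $x(0)$ is deterministic, and $\omega$ is a standard Wiener process. Let $e=x-x_d$.

**Assumption 1.** The functions $f$ and $g_1$ are continuous, $g_2$ is locally Lipschitz, and $\Sigma$ is bounded and Borel measurable. None of them, and no bound on them, is known. A continuous matrix function $K$ is known such that $\xi^\top g_1(x)K(x)\xi>0$ for all $x$ and all $\xi\ne0$.

This implies that $g_1$ has full row rank. If $g_1$ is known and has full row rank, as in [1], one can take $K=g_1^+$. Continuity of $g_1$ is not stated in [1].

**Assumption 2.** The reference $x_d$ and the funnel radius $\rho>0$ are known in advance. They are continuously differentiable and bounded, with bounded derivatives, and $|e(0)|<\rho(0)$.

The radius may tend to zero, and any initial error is accommodated by the choice of $\rho(0)$. For a given $\kappa\ge0$, define the cost and the clock of the funnel by

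$$
J(T)=\int_0^T\big(\kappa|e|^2+|u|^2\big)dt,\qquad \tau(T)=\int_0^T\frac{dt}{\rho(t)^2}.
$$

An *admissible process* is a solution of (1) on some filtered probability space, with a progressively measurable input, defined until $|x|+J$ explodes. Its input may depend on the whole model, including future values of $\Sigma$. The benchmark is

$$
J^*(T)=\inf\big\{\mathrm EJ(T):\ \text{a.s. the process exists and } |e|\le\rho\text{ on }[0,T]\big\}.\tag{2}
$$

The noise is *persistent* if there is a unit vector $p$ such that, for every $R$,

$$
\inf\{|\Sigma(t)^\top g_2(x)^\top p|:\ t\ge0,\ |x|\le R\}>0 .
$$

**Proposition 1.** *Under Assumption 1 and persistent noise, for every admissible process and every $t_0$, the probability that $x$ and $u$ are both defined and bounded on $[t_0,\infty)$ is zero.*

*Proof.* Let $M=p^\top\int g_2\Sigma\,d\omega$, stopped when $|x|\ge R$. By the Dambis–Dubins–Schwarz theorem, $M=B(\langle M\rangle)$ for a Brownian motion $B$ on an extended space. Suppose that $|x|<R$ forever and that $u$ is bounded after $t_0$. Then $\langle M\rangle$ grows at a rate bounded away from zero. Moreover, (1) gives $|M(t')-M(t)|\le c(1+|t'-t|)$ for $t,t'\ge t_0$ and a finite random $c$. Hence the independent standard Gaussian variables $B(i+1)-B(i)$ are bounded, which has probability zero. Take the union over integers $R$. ∎

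For example, take $dx=u\,dt+\sigma_0d\omega$ and $x_d=0$ in [1], with zero ideal weights and zero initial errors. If $\sigma_0>0$ and the weight bounds are small, the hypotheses of [1, Theorem 1] can be met with $\vartheta<1$. Its conclusion would make $x$ and $u$ bounded with positive probability, contrary to Proposition 1. The objective here is therefore to keep $|e|<\rho$ while matching (2).

It is convenient to use $\tau$ as time and to set $y=e/\rho$. The process $W=\int\rho^{-1}d\omega$ is a standard Wiener process on this clock, and

$$
dy=\big(v-a(y,\tau)\big)d\tau+G(y,\tau)\,dW,\tag{3}
$$

where, with $x=x_d+\rho y$ and dots denoting $t$-derivatives,

$$
v=\rho(f+g_1u),\qquad a=\rho(\dot x_d+\dot\rho y),\qquad G=g_2(x)\Sigma .
$$

The cost per unit of $\tau$ is $\kappa\rho^4|y|^2+|\rho u|^2$. Its minimum over the inputs that produce a given $v$ is

$$
\ell(y,\tau,v)=\kappa\rho^4|y|^2+\big|g_1^+(x)\big(v-\rho f(x)\big)\big|^2 .
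$$

In $a$, $G$, $\ell$ and their DNN versions below, $y$ is replaced by its projection onto $\{|y|\le2\}$. Then $x$ lies in the known compact ball $\Omega=\{|x|\le\sup|x_d|+2\sup\rho\}$ and is Lipschitz in $(y,\tau)$. The following properties therefore hold.

- **(P1)** The functions $a$ and $G$ are bounded by $C$ and are $C$-Lipschitz in $y$.
- **(P2)** The function $\ell$ is nonnegative and convex in $v$, with $|v|^2\le C(1+\ell)$ and $\ell\le C(1+|v|^2)$.
- **(P3)** For a bounded nondecreasing function $\varpi$ with $\varpi(0+)=0$,
$$
\begin{aligned}
|\ell(y,\tau,v)-\ell(y',\tau',v)|&\le\varpi(|y-y'|+|\tau-\tau'|)(1+|v|^2),\\
|\ell(y,\tau,v)-\ell(y,\tau,v')|&\le C|v-v'|(1+|v|+|v'|).
\end{aligned}
$$

From now on, signals and the filtration $\mathcal F$ are indexed by $\tau$ unless $t$ or $T$ is displayed.

## IV. Control Design

### A. Deep Neural Network Architecture

A *block* is an interval $I=[\tau_0,\tau_0+L]$ with integers $\tau_0\ge1$ and $L\ge64$. The cost incurred on it is $c_I$. Each block is operated with an integer sampling rate $m\ge1$ and a triple of DNNs $\theta=(\Phi_1,\Phi_2,\Phi_3)$, which model $f$, $g_1^+$, and $g_2\Sigma$. The triple is *$\eta$-accurate on $I$* if

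$$
\max_\Omega|\Phi_1-f|\le\eta,\qquad \max_\Omega\|\Phi_2-g_1^+\|\le\eta,
$$

$$
\int_0^L\max_{x\in\Omega}\big\|\Phi_3(x,s)-g_2(x)\Sigma(\tau_0+s)\big\|_F^2\,ds\le\eta^2 .\tag{4}
$$

Such a triple exists for every $I$ and $\eta>0$: approximate $\Sigma(\tau_0+\cdot)$ in $L^2$ by a continuous function, and use density. The same argument applies to any square-integrable signal in place of $\Sigma(\tau_0+\cdot)$. Define the known number

$$
b(L,m,\theta)=L^2\max_\Omega\,(1+\|\Phi_2\|)^2(m+|\Phi_1|)^2 ,
$$

which does not depend on $\Phi_3$.

### B. Adaptive Update Law

Let $\mathcal D$ be a finite nonempty set of words of length $N$, let $\gamma>0$, and let $\pi_1$ be uniform on $\mathcal D$. In round $i=1,\dots,N$, a word is drawn afresh from $\pi_i$ and its $i$th letter $\hat w_i$ is used. After the cost $c_i\ge0$ of the round is measured, the distribution is updated by

$$
\pi_{i+1}(w)\propto\pi_i(w)\exp\!\Big(-\gamma\,\frac{c_i\mathbf 1\{w_i=\hat w_i\}}{p_i}\Big),\qquad p_i=\pi_i\{w:w_i=\hat w_i\}.\tag{5}
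$$

This rule is applied at two levels.

*Plans.* A plan is a tuple $(L,m,N,\mathcal D,\gamma)$ in which the letters are DNN triples and $\gamma$ is rational. Executing the plan means running (5) over $N$ consecutive blocks, one per round, so its duration is $NL$. There are countably many plans. Fix an enumeration of them.

*Episodes.* Let $H_q$ be the product of the durations of the first $q$ plans. Let $B_q=\lceil H_q\max b\rceil$, where the maximum is over these plans and their letters. An episode of order $q$ runs (5) for

$$
N_q=q^3B_q^2\ \text{ rounds, with }\ \gamma_q=(qB_q)^{-2}.
$$

Its letters are the first $q$ plans, and its words are the $q$ constant words. Each round lasts $H_q$ and is filled by repeated fresh executions of the selected plan.

Episodes follow one another from $\tau=1$. The $i$th episode has the largest order $q$ with $N_qB_q\le i^{1/4}$, or order 1 if there is none. The schedule is deterministic, and the orders tend to infinity.

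### C. Controller and Closed-Loop Error System

On a block, set $\delta=L^{-1/2}\le1/8$, $s_j=\tau_0+j/m$, and

$$
\mathcal U=\{v\in m^{-1}\mathbb Z^n:|v|\le m\},\qquad \psi(y)=1\wedge\frac{(|y|-1+2\delta)_+}{\delta}.
$$

Define $V_{mL}=0$ and, backward in $j$, define $V_j=\min_{v\in\mathcal U}Q_j(\cdot,v)$, where

$$
Q_j(y,v)=\mathrm E\Big[\int_{s_j}^{s_{j+1}}\ell(Y,\tau,v)\,d\tau+\max\Big\{L^2\sup_{[s_j,s_{j+1}]}\psi(Y),\ V_{j+1}\big(Y(s_{j+1})\big)\Big\}\Big].\tag{6}
$$

Here $Y$ solves (3) with constant $v$ and $Y(s_j)=y$. The functions $Q_j$ and $V_j$ are used only in the analysis. The controller computes their counterparts $Q_j^\theta$ and $V_j^\theta$, obtained by replacing $\ell$ and $G$ with

$$
\ell_\theta=\kappa\rho^4|y|^2+|\Phi_2(x)(v-\rho\Phi_1(x))|^2,\qquad G_\theta=\Phi_3(x,\tau-\tau_0).
$$

Let $v_j$ minimize $Q_j^\theta(y(s_j),\cdot)$ over $\mathcal U$, with a fixed rule for ties. Let $\sigma$ be the earlier of $\tau_0+L-1$ and the first time in the block at which $|y|=1-\delta$. The input is

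$$
u=\begin{cases}\Phi_2(x)\big(v_j/\rho-\Phi_1(x)\big),& s_j\le\tau<s_{j+1}\wedge\sigma,\\[2pt] -(r/\rho)\,K(x)\,k(y/r),&\sigma\le\tau<\tau_0+L,\end{cases}\qquad k(\zeta)=\frac{\zeta}{(1-|\zeta|^2)^2}.\tag{7}
$$

The function $r$ equals 1 until the last time unit of the block, during which it decreases linearly to $1/2$. The second line of (7) is called the *barrier law*. It is also used on the initial interval $[0,1]$, which is treated as a last time unit.

Under the barrier law, $\zeta=y/r$ satisfies

$$
d\zeta=\Big(-g_1K\,k(\zeta)+\frac{\rho f-a-r'\zeta}{r}\Big)d\tau+\frac Gr\,dW.\tag{8}
$$

Between switches, the closed-loop coefficients are Borel in time, continuous in the state, and locally bounded inside the barrier. Weak solutions therefore exist up to the barrier, and they can be selected measurably and concatenated [19, Chs. 6 and 12]. The results below hold for every weak solution. If $f$, $g_1$ and $K$ are locally Lipschitz, the solution is strong and unique given the random draws.

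## V. Stability Analysis

**Definition 1.** For an integer $H$, the *windows* of $\Sigma$ are the functions $\Sigma(l+\cdot)$ on $[0,H]$, for $l\in\mathbb N$, on the clock $\tau$. Let $\mathcal N(H,\beta)$ be the least number of balls of radius $\beta$, in the norm $(H^{-1}\int_0^H\|\cdot\|_F^2)^{1/2}$, that cover these windows for all sufficiently large $l$. The *entropy* of $\Sigma$ is

$$
\mathrm h(\Sigma)=\sup_{\beta>0}\ \limsup_{H\to\infty}\frac{\log\mathcal N(H,\beta)}{H}\in[0,\infty].
$$

The following four lemmas are proved in the Appendix.

**Lemma 1.** *Let $|\zeta(0)|<1$ and $d\zeta=(-Ak(\zeta)+F)ds+D\,dW$, until a stopping time $S$ or until $|\zeta|$ reaches 1. Suppose that the progressively measurable coefficients satisfy $\xi^\top A\xi\ge c|\xi|^2$ and $\|A\|,|F|,\|D\|_F\le1/c$ for some $c>0$. Then a.s. $|\zeta|$ does not reach 1 at any finite time in $[0,S]$. For $p\in\{1,2\}$ and a constant $C_c$,*

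$$
\mathrm E\Big[\int_0^{s\wedge S}|k(\zeta)|^{2p}\,\Big|\,\mathcal F_0\Big]\le C_c\big(s+(1-|\zeta(0)|^2)^{3-4p}\big).
$$

Applied to (8), Lemma 1 shows that $|y|<r$ under the barrier law. Hence every block starts and ends with $|y|<1/2$. The cost before $\sigma$ is at most $Cb$. By the Cauchy–Schwarz inequality and the case $p=2$, the cost after $\sigma$ has conditional second moment at most $CL(L+\delta^{-5})$. Therefore

$$
\mathrm E[c_I^2\mid\mathcal F_{\tau_0}]\le C\,b(L,m,\theta)^2,\tag{9}
$$

where $\mathcal F_{\tau_0}$ includes the draw of $\theta$.

Define the deterministic number $\Gamma(I)=\sup_{|y|\le1/2}V_0(y)\ge0$, which also depends on $m$.

**Lemma 2.** *For every sufficiently large $L$ and every $m$, there is $\eta>0$ with the following property. On any block of length $L$ on which $\theta$ is $\eta$-accurate and $|y(\tau_0)|\le1/2$, the input (7) gives*

$$
\mathrm E[c_I\mid\mathcal F_{\tau_0}]\le\Gamma(I)+C\sqrt L .
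$$

For an arbitrary admissible process, let $Z_I=c_I\wedge L^3$ if the process exists and satisfies $|y|<1+\delta$ throughout $I$. Otherwise let $Z_I=L^3$.

**Lemma 3.** *For every $\varepsilon>0$ and every sufficiently large $L$, there is $m$ such that all blocks of length $L$ and all admissible processes satisfy*

$$
\Gamma(I)\le CL,\qquad \Gamma(I)\le\mathrm E[Z_I\mid\mathcal F_{\tau_0}]+\varepsilon L .
$$

**Lemma 4** (cf. [14]). *Let (5) use at most $n_A$ letters. Suppose that, given the past and $\hat w_i$, the cost $c_i$ has mean at most $\mu_i(\hat w_i)$ and second moment at most $B^2$, where the functions $\mu_i$ are deterministic. Then, for every $w\in\mathcal D$ and conditionally on the history before the first round,*

$$
\mathrm E\sum_{i=1}^Nc_i\le\sum_{i=1}^N\mu_i(w_i)+\frac{\log|\mathcal D|}{\gamma}+\frac{\gamma Nn_AB^2}{2}.
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. The controller (5), (7) depends only on $K$, $x_d$, $\rho$, $\kappa$ and the dimensions, and the following statements hold.*

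*(i) The closed-loop solution is global, and*
$$
\mathrm P\big(|e(t)|<\rho(t)\ \text{for all }t\ge0\big)=1 .
$$
*Moreover, $\limsup_{T\to\infty}J(T)/\tau(T)$ is a.s. bounded by a deterministic constant.*

*(ii) If $\mathrm h(\Sigma)=0$, then*
$$
\frac{J(T)-J^*(T)}{\tau(T)}\to0\ \text{ a.s.},\qquad \frac{\mathrm EJ(T)-J^*(T)}{\tau(T)}\to0 .
$$

*(iii) Whatever the entropy, the cost $\tilde J$ of any admissible process satisfies*
$$
\liminf_{T\to\infty}\frac{\tilde J(T)-J^*(T)}{\tau(T)}\ge0
$$
*a.s. on the event that this process is global and $\limsup_{t\to\infty}|e(t)|/\rho(t)\le1$.*

*(iv) If the noise is persistent, then $\liminf_{T\to\infty} J^*(T)/\tau(T)>0$. If also $\mathrm h(\Sigma)=0$, then $J(T)/J^*(T)\to1$ a.s.*

For the tracking error, part (i) gives the conclusion sought in [1] with $\vartheta=0$. It needs no gain condition, feasibility condition, or bound on ideal weights. Parts (ii)–(iv) replace the unattainable boundedness of the input by the best possible long-run cost. The DNN weights are not claimed to converge or to remain bounded.

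*Proof.* Global existence and confinement follow from Lemma 1, since there are finitely many switches in any bounded interval.

Fix $\varepsilon\in(0,1)$. Choose $L$ and $m$ as in Lemma 3, with $L$ so large that Lemma 2 applies and its error $C\sqrt L$ is at most $\varepsilon L$. Take $\eta$ from Lemma 2.

*Step 1: the benchmark.* Fix any integer $\tau_1\ge1$, and divide $[\tau_1,\infty)$ into blocks of length $L$. Let $\Gamma_T$ be the sum of $\Gamma(I)$ over the blocks completed by time $\tau(T)$.

A process allowed in (2) has $c_I\ge Z_I$ on these blocks. Lemma 3 therefore gives $J^*(T)\ge\Gamma_T-\varepsilon\tau(T)$. Conversely, a controller that knows the model can use the barrier law until $\tau_1$, ending with $r=1/2$, and then use (7) with an $\eta$-accurate triple on each block. Lemma 2 bounds its cost. Thus

$$
|J^*(T)-\Gamma_T|\le\varepsilon\tau(T)+O(1).\tag{10}
$$

*Step 2: the pathwise lower bound.* The variables $Z_I$ are bounded. For any admissible process, the martingale strong law and Lemma 3 give

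$$
\sum Z_I\ge\Gamma_T-\varepsilon\tau(T)-o(\tau(T))\quad\text{a.s.},
$$

where the sum is over the completed blocks. On the event in (iii), $c_I\ge Z_I$ for all but finitely many blocks. By (10), the lower limit in (iii) is at least $-2\varepsilon$. Letting $\varepsilon\downarrow0$ along a sequence proves (iii).

*Step 3: a nearly optimal plan.* Suppose that $\mathrm h(\Sigma)=0$. Fix $\Phi_1$ and $\Phi_2$ with accuracy $\eta$. By (9), there is $B$ such that every triple with these two components has a block cost with conditional second moment at most $B^2$. Let $\bar g=1+\max_\Omega\|g_2\|$, and choose $\beta>0$ with

$$
36\,\bar g^2\beta^2B\le\varepsilon\eta^2 .
$$

Take a multiple $H'$ of $L$ with $\mathcal N(H',\beta)<\infty$. Cut the centers of a finite cover into pieces of length $L$. For each piece $S$, choose $\Phi_3$ satisfying (4) with $S$ in place of $\Sigma(\tau_0+\cdot)$ and $\eta/2$ in place of $\eta$. This gives an alphabet of $n_A<\infty$ triples. Next choose a rational $\gamma>0$ with $\gamma n_AB^2\le\varepsilon$. Finally, use $\mathrm h(\Sigma)=0$ to choose a multiple $H$ of $H'$ with

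$$
\log\mathcal N(H,\beta)\le\varepsilon\gamma H .
$$

Every sufficiently late window of length $H$ is within $\beta$ of a concatenation of pieces. In each ball of a minimal cover that contains such a window, select one of them and its concatenation. The associated words form a set $\mathcal D$ with $|\mathcal D|\le\mathcal N(H,\beta)$. Every sufficiently late window is within $3\beta$ of one of the selected concatenations.

The corresponding word is $\eta$-accurate on each block where the $L^2$ distance between $\Sigma$ and the piece is at most $\eta/(2\bar g)$. The number of other blocks is at most

$$
\frac{9\beta^2H}{(\eta/2\bar g)^2}\le\frac{\varepsilon H}{B},
$$

and each of them has conditional mean cost at most $B$. Apply Lemmas 2 and 4 to the plan $(L,m,H/L,\mathcal D,\gamma)$. Whenever it starts at a sufficiently large integer time,

$$
\mathrm E[\text{cost of the plan}\mid\text{past}]\le\sum_I\Gamma(I)+4\varepsilon H,\tag{11}
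$$

where the sum is over its blocks.

*Step 4: selection of the plan.* By (9) and Minkowski's inequality, the cost of a round in an episode of order $q$ has conditional second moment at most $CB_q^2$. The last two terms in Lemma 4 then total at most $N_q(\log q+C)/q$. This is a vanishing fraction of the episode length $N_qH_q$.

Let $X_i$ be the cost of episode $i$, and let $d_i$ be its length. All late episodes include the plan of Step 3, and their lengths are multiples of $H$. Take $\tau_1$ in Step 1 to be the start of a sufficiently late episode. For that episode and all later ones, (11) and Lemma 4 give

$$
\mathrm E[X_i\mid\text{past}]\le\sum_{I\subset\text{episode }i}\Gamma(I)+5\varepsilon d_i .\tag{12}
$$

For large $i$, the schedule ensures that $d_i\le i^{1/4}$ and $\mathrm EX_i^2\le Ci^{1/2}$. The martingale strong law therefore applies to $X_i-\mathrm E[X_i\mid\text{past}]$. If $\tau(T)$ lies in episode $i$, then $\tau(T)\ge i$. Since $\Gamma(I)\le CL$, the right side of (12) for this unfinished episode is $O(i^{1/4})$. Summing gives

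$$
J(T)\le\Gamma_T+5\varepsilon\tau(T)+o(\tau(T))\quad\text{a.s.},
$$

and the same bound holds for $\mathrm EJ(T)$. By (10), both upper limits in (ii) are at most $6\varepsilon$, hence at most zero. The lower limits are nonnegative by (iii) and (2). This proves (ii).

For arbitrary $\Sigma$, use the first plan in place of the plan of Step 3. By (9), its conditional mean cost per unit time is bounded by a constant. The same argument then gives the cost bound in (i).

*Step 5: persistent noise.* Consider a process allowed in (2), and let $p$ be the vector in the definition of persistence. On $|y|\le1$, one has $|G^\top p|\ge c>0$. The drift of $\exp(\lambda p^\top y)$ is at least

$$
\lambda\exp(\lambda p^\top y)\big(\lambda c^2/2-C-C|\rho u|\big).
$$

Choose $\lambda$ with $\lambda c^2/2\ge C+1$. Taking expectations and using the Cauchy–Schwarz inequality gives

$$
\exp(\lambda)\ge\lambda\exp(-\lambda)\,\tau(T)-C\lambda\exp(\lambda)\sqrt{\tau(T)\,\mathrm EJ(T)} .
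$$

Hence $\liminf J^*(T)/\tau(T)>0$, and the rest of (iv) follows from (ii). ∎

A controller, possibly randomized, has *no preview* if the law of $(x,u)$ on $[0,t)$ depends on $\Sigma$ only through its restriction to $[0,t)$.

**Theorem 2.** *Consider $dx=u\,dt+\Sigma(t)d\omega$ with $n=1$, $x(0)=x_d=0$, $\rho=1$ and $\kappa=0$. For every $h_0>0$ and $R\ge1$, there is a uniformly bounded family of signals, each with entropy at most $h_0$, with the following property. If a controller without preview keeps $|x|\le1$ a.s. for every signal in the family, then some signal in the family satisfies*

$$
\liminf_{T\to\infty}\frac{\mathrm EJ(T)}T>R\,\limsup_{T\to\infty}\frac{J^*(T)}T .
$$

*Proof.* For $dx=u\,dt+\sigma_0d\omega$ on a finite interval with a given initial state, $\mathrm E\int u^2dt$ is at least $2\sigma_0^2$ times the relative entropy of the path law with respect to the uncontrolled law. Every absolutely continuous path law is realized by a control that attains equality [20, Proposition 1 and Theorem 2].

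Let a path event have uncontrolled probability $P_0$. It follows that the least cost of making the event certain is $2\sigma_0^2\log(1/P_0)$. By the data processing inequality, giving it probability $P_1$ costs at least $2\sigma_0^2(P_1\log(1/P_0)-\log2)$.

Let $\mathcal E=\{\sup_{[0,1]}|\omega|<1\}$ and $C_1=-2\log\mathrm P(\mathcal E)$. Choose $d\in(0,1)$ so that $D=2\log(1/d)$ satisfies $D-2\log2>R(C_1+6)$. Set

$$
C_2=-2\log\mathrm P(\mathcal E,\ |\omega(1)|\le d/2),\qquad \nu=\frac1{1+C_2}.
$$

For $s>0$, let

$$
q_+=2\exp\!\Big(-\frac{(1-d/2)^2}{2s}\Big),\qquad q_-=\mathrm P(\omega(s)>1-d).
$$

A Brownian motion leaves $[-1,1]$ by time $s$ with probability at most $q_+$ if it starts in $|x|\le d/2$, and at least $q_-$ if it starts in $|x|\ge d$. Since $q_-/q_+\to\infty$ as $s\downarrow0$, one can fix $s\le1$ with $q_+\le1/2$ and $2q_-/q_+\ge D/\nu$. Let $M=1/q_+$, and take an integer $P\ge3$ with $(\log2)/P\le h_0$.

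Each binary sequence $(\xi_i)$ defines a signal as follows. In the $i$th period of length $P$, $\Sigma$ equals 1 for one time unit, then $\xi_i\sqrt M$ for a time $s/M$, and then 0. There are at most $P2^{H/P+2}$ windows of length $H$, so the entropy is at most $h_0$.

A controller that knows $\xi_i$ can start each period at 0. If $\xi_i=0$, it remains confined during the first unit at cost $C_1$. If $\xi_i=1$, it remains confined and reaches $|x|\le d/2$ at cost $C_2$. It then withstands the burst at cost at most $-2M\log(1-q_+)\le4$. In both cases it returns to 0 during a noise-free unit, at cost at most 1. Hence, if ones have frequency $\nu$,

$$
\limsup_{T\to\infty}J^*(T)/T\le(C_1+6)/P .
$$

For a controller without preview, let $p_i$ be the probability that $|x|\le d$ after the first unit of period $i$. It depends only on the $\xi_j$ with $j<i$. The uncontrolled probability of this event is at most $d$ from any initial state. A burst that starts in $|x|>d$ costs at least $2Mq_-\ge D/\nu$. Conditioning at the start of each phase shows that the expected cost of period $i$ is at least

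$$
Dp_i-2\log2+\frac D\nu\xi_i(1-p_i)=D-2\log2+\frac D\nu(\xi_i-\nu)(1-p_i).
$$

Draw the $\xi_i$ independently with mean $\nu$. The last terms are bounded martingale differences. Thus almost every sequence has frequency $\nu$ and satisfies $\liminf\mathrm EJ(T)/T\ge(D-2\log2)/P$. Any such sequence proves the claim. ∎

## VI. Examples

The entropy vanishes in each of the following cases.

1. *The radius tends to zero and $\Sigma$ is uniformly continuous in $t$.* The real-time length of a late window tends to zero, so the window is uniformly close to a constant. Hence $\mathcal N(H,\beta)$ is bounded in $H$.
2. *The radius is eventually constant, and $\Sigma$ is a finite sum of bounded periodic signals and a signal that tends to zero.* The translates of a periodic signal form a compact subset of $L^2$ over one period. Again $\mathcal N(H,\beta)$ is bounded for large $H$.

The five-dimensional example of [1] has a non-Lipschitz drift, degenerate noise, and $\Sigma=\operatorname{diag}(\sin^2t,\exp(-t))$. Parts (i)–(iii) of Theorem 1 apply to it with either kind of funnel.

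For isotropic noise in a shrinking funnel, the cost has an explicit constant. Let $\mu_n$ be the first Dirichlet eigenvalue of $-\Delta$ on the unit ball of $\mathbb R^n$.

**Corollary 1.** *In addition to Assumptions 1 and 2, suppose that $g_1$ is the identity, $\rho\to0$, $\Sigma$ is uniformly continuous, and the noise is persistent with $g_2\Sigma\Sigma^\top g_2^\top=\varsigma(x,t)I_n$ for a scalar $\varsigma$. Then, almost surely,*

$$
J(T)\sim J^*(T)\sim\mu_n\int_0^T\frac{\varsigma(x_d(t),t)^2}{\rho(t)^2}\,dt .
$$

*Proof.* By Theorem 1(iv), it suffices to compute $J^*$. The computation uses the classical logarithmic transformation (cf. [9]). With $\xi=v-a$, the cost rate in the funnel is $|\xi|^2+o(1)(1+|\xi|^2)$ as $\tau\to\infty$. Let $\bar\varsigma(\tau)$ be the mean of $\varsigma(x_d,\cdot)$ over $[\tau,\tau+1]$. Then $\bar\varsigma'\to0$, and $\varsigma-\bar\varsigma\to0$ uniformly in the funnel.

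Let $\phi$ be the principal Dirichlet eigenfunction on the ball of radius $R\ge1$, with maximum 1. Then $U=-\log\phi\ge0$ satisfies $\Delta U=|\nabla U|^2+\mu_n/R^2$. The drift of $2\bar\varsigma U(y)$ is therefore

$$
\frac{\bar\varsigma}{\varsigma}\big(|\xi+\varsigma\nabla U|^2-|\xi|^2\big)+\frac{\mu_n\bar\varsigma\varsigma}{R^2}+2\bar\varsigma'U.\tag{13}
$$

For $R>1$, $U$ and $\nabla U$ are bounded in the funnel. Integrating (13) from an arbitrarily late fixed time gives $J^*\ge\mu_nR^{-2}\int\bar\varsigma^2d\tau-o(\tau)$. Now let $R\downarrow1$.

For the upper bound, take $R=1$ and $\xi=-\varsigma\nabla U$. The drift of $U$ is $\varsigma(\mu_n-|\nabla U|^2)/2$. By localization, $y$ never reaches the unit sphere, and $\mathrm E\int|\nabla U|^2d\tau=O(\tau)$. Since $\phi$ vanishes to first order at the sphere, $U\le C(1+|\nabla U|^2)$. Thus (13) gives $\mathrm E\int|\xi|^2d\tau\le\mu_n\int\bar\varsigma^2d\tau+o(\tau)$. ∎

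For instance, let $dx=(f(x)+u)dt+\sigma_0d\omega$ be scalar, with $f$ and $\sigma_0>0$ unknown. Let $\rho=\rho_0(1+t)^{-\alpha}$ with $\alpha>0$. The error obeys this bound for all time, and almost surely

$$
J(T)\sim\frac{\pi^2\sigma_0^4}{4\rho_0^2(1+2\alpha)}\,T^{1+2\alpha}.
$$

By Theorem 1(iii), no controller meets the error bound with a smaller constant on an event of positive probability.

## VII. Conclusion

For fully actuated Itô systems satisfying Assumptions 1 and 2, the escape risk can be made zero for a prescribed funnel. When the covariance has zero entropy, the long-run cost of doing so is the same as with complete knowledge of the model, and no positive entropy bound suffices for this conclusion. The construction enumerates networks and solves a dynamic program on each block, so it establishes what is attainable and is not an efficient algorithm. Learning rates and underactuated plants are not addressed.

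## Appendix

### Proof of Lemma 1

Let $z=1-|\zeta|^2$ and $q=4p-3$. By Itô's formula, the drift of $z^{-q}$ is at most

$$
-2qc(1-z)z^{-q-3}+C_cz^{-q-2}\le-qc\,z^{-4p}+C_c',
$$

because $0<z\le1$. Stop at $s\wedge S$ or when $z\le1/i$. The conditional probability of the latter event is at most $i^{-q}(z(0)^{-q}+C_c's)$, which tends to zero as $i\to\infty$. Since $|k(\zeta)|^{2p}\le z^{-4p}$, the integrated drift inequality and monotone convergence give the moment bound. ∎

### Proof of Lemma 2

Fix $L$ and $m$. In this proof, $o(1)$ refers to $\eta\to0$, uniformly in the block, the accurate triple, the state, $j$, and $v\in\mathcal U$.

By (P1), Doob's inequality and Gronwall's inequality, the path $Y$ in (6) is Lipschitz in its initial state, in the norm $(\mathrm E\sup|\cdot|^2)^{1/2}$. Backward induction with (P3) then shows that the $V_j$ have a bound and a modulus of continuity that do not depend on the block.

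The same two inequalities and (4) give $\mathrm E\sup|Y^\theta-Y|^2=o(1)$ for the model path $Y^\theta$ driven by the same noise. Only the Lipschitz constant of the true $G$ is needed here. Also, $\ell_\theta-\ell=o(1)$ for $v\in\mathcal U$. A second backward induction gives $Q_j^\theta-Q_j=o(1)$. Consequently,

$$
Q_j(y(s_j),v_j)\le V_j(y(s_j))+o(1).\tag{14}
$$

On $\{\sigma>s_j\}$, let $R_j$ be the actual cost on $[s_j,\sigma]$ plus $L^2\mathbf 1\{|y(\sigma)|=1-\delta\}$. The claim is that, on this event,

$$
\mathrm E[R_j\mid\mathcal F_{s_j}]\le V_j(y(s_j))+o(1).\tag{15}
$$

This is vacuous for $s_j\ge\tau_0+L-1$. For the inductive step, let $Y$ solve (3) from $y(s_j)$ with constant $v_j$ and the actual noise. Before $\sigma$, the actual cost rate is $\ell_\theta(y,\tau,v_j)$, and the actual value of $v$ is

$$
\rho f+g_1\Phi_2(v_j-\rho\Phi_1)=v_j+o(1).
$$

Hence $\Delta_j=\sup_{[s_j,\sigma\wedge s_{j+1}]}|y-Y|$ has conditional second moment $o(1)$. By (P3), the running cost on this interval exceeds the integral in (6) by at most $o(1)$ in conditional mean.

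If $\sigma\le s_{j+1}$, the penalty in $R_j$ is at most $L^2\sup\psi(Y)+L^2\Delta_j/\delta$. If $\sigma>s_{j+1}$, the induction hypothesis bounds the conditional mean of $R_{j+1}$ by $V_{j+1}(y(s_{j+1}))+o(1)$. By uniform continuity of $V_{j+1}$, the maximum in (6) covers both cases, up to an error with conditional mean $o(1)$. Now (14) gives (15).

By Lemma 1, the conditional mean cost after $\sigma$ is at most $C(\delta^{-1}+\tau_0+L-\sigma)$. This is at most $C\sqrt L$ if $\sigma=\tau_0+L-1$. Otherwise $|y(\sigma)|=1-\delta$, and for large $L$ it is at most the penalty $L^2$. Taking $j=0$ in (15) and $\eta$ small finishes the proof. ∎

### Proof of Lemma 3

Translate the block to $[0,L]$, and denote the given process by $(y^*,v^*)$. The argument uses only its evolution on the block. It suffices to prove the bound with $\mathrm EZ_I$ in place of the conditional mean, since that bound can then be applied under $\mathrm P(\cdot\mid A)$ for each $A\in\mathcal F_0$ of positive probability. Put $\Lambda=L+\mathrm EZ_I$, and fix $|y_0|\le1/2$.

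*Step 1: moving the process inside the funnel.* Let $S_1$ be the first time at which $|y^*|\ge1+\delta$ or the cost on the block reaches $L^3$. Set $S_1=L$ if there is no such time, and $S_1=0$ if the process has already exploded. Then

$$
\int_0^{S_1}\ell(y^*,s,v^*)\,ds\le Z_I,\qquad \mathrm E\int_0^{S_1}|v^*|^2ds\le C\Lambda,\qquad \mathrm P(S_1<L)\le\frac{\Lambda}{L^3}.
$$

By averaging, there is an integer $0\le i\le\sqrt L$ with

$$
\mathrm E\int_i^{i+1}\mathbf 1\{s<S_1\}|v^*|^2ds\le C\delta\Lambda .
$$

Define

$$
\alpha(s)=(1-4\delta)\big(1\wedge(s-i)_+\big),\qquad \varrho(s)=1-2\delta-(1+\delta)\alpha(s).
$$

Then $\varrho\ge\delta$ and $1-\alpha\le4\varrho$. For $s\ge i+1$, also $\varrho\le2\delta$. On $[0,S_1]$, let $y=\alpha y^*+\varrho\zeta$, where

$$
d\zeta=-k(\zeta)\,ds+\frac{G(\alpha y^*+\varrho\zeta,s)-\alpha G(y^*,s)}{\varrho}\,dW,\qquad \zeta(0)=\frac{y_0}{1-2\delta}.
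$$

The coefficients are locally Lipschitz in $\zeta$, and $|\zeta(0)|\le2/3$. While $|\zeta|<1$ and $s<S_1$, one has $|y-y^*|\le6\varrho$. By (P1), the diffusion coefficient of $\zeta$ is therefore bounded by a constant *independent of $\delta$*. Lemma 1 gives

$$
|y|<1-2\delta\ \text{ on }[0,S_1],\qquad \mathrm E\int_0^{s\wedge S_1}|k(\zeta)|^2\le C(1+s).
$$

By the product rule, $y$ solves (3) from $y_0$ with

$$
v=\alpha v^*+a(y,s)-\alpha a(y^*,s)+\alpha'y^*+\varrho'\zeta-\varrho k(\zeta).
$$

At all times before $S_1$, $|v|\le\alpha|v^*|+C+|k(\zeta)|$. Since $\alpha=0$ on $[0,i]$, the expected integral of $\ell(y,s,v)$ up to $(i+1)\wedge S_1$ is at most $C\delta\Lambda$. After time $i+1$,

$$
|y-y^*|\le12\delta,\qquad |v-v^*|\le C\delta\big(1+|v^*|+|k(\zeta)|\big).
$$

With $\varepsilon_L=\delta+\varpi(12\delta)$, property (P3) now yields

$$
\mathrm E\int_0^{S_1}\ell(y,s,v)\,ds\le\mathrm EZ_I+C\varepsilon_L\Lambda .
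$$

Let $S$ be the earlier of $S_1$ and the time at which $\int|k(\zeta)|^2$ reaches $L^3$. Then $\mathrm P(S<L)\le C\Lambda/L^3$. After $S$, redefine $v=0$ and continue $y$ by (3). On $\{S<L\}$, the subsequent running cost and the term $L^2\sup\psi(y)$ total at most $CL^2$. On $\{S=L\}$, $\psi(y)$ vanishes throughout. Thus

$$
\mathrm E\Big[\int_0^L\ell(y,s,v)\,ds+L^2\sup_{[0,L]}\psi(y)\Big]\le\mathrm EZ_I+C\varepsilon_L\Lambda,\qquad \int_0^L|v|^2ds\le CL^3\ \text{ a.s.}\tag{16}
$$

*Step 2: sampling.* Let $\bar v=0$ on the first sampling interval. On each later interval, let $\bar v$ be the mean of $v$ over the preceding one, with each coordinate rounded toward zero to a multiple of $1/m$. This control is adapted, and by (16) it takes values in $\mathcal U$ once $m\ge CL^3$. Let $\bar y$ solve (3) from $y_0$ with $\bar v$.

Before rounding, $\int_0^s(\bar v-v)$ telescopes and is bounded by the integral of $|v|$ over an interval of length at most $2/m$. Hence

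$$
\sup_{s\le L}\Big|\int_0^s(\bar v-v)\Big|\le C\sqrt{L^3/m}+CL/m .
$$

Doob's and Gronwall's inequalities give $\mathrm E\sup|\bar y-y|^2\to0$ as $m\to\infty$.

Over intervals of length $2/m$, the drift increments of $y$ are at most $C\sqrt{L^3/m}$. The largest martingale increment over such intervals has fourth moment at most $CL/m$, by the Burkholder–Davis–Gundy inequality and summation over the sampling intervals. Therefore

$$
\Delta=\frac2m+\sup_{|s-s'|\le2/m}|\bar y(s)-y(s')|\to0
$$

in mean square, at a rate that depends only on $L$ and $C$. Jensen's inequality, (P3), and (16) give

$$
\int_0^L\ell(\bar y,s,\bar v)\,ds\le\int_0^L\ell(y,s,v)\,ds+CL^3\big(\varpi(\Delta)+1/m\big).
$$

Moreover, $\sup\psi(\bar y)\le\sup\psi(y)+\Delta/\delta$. Since $\varpi$ is bounded, $m$ can be chosen so that passing to $(\bar y,\bar v)$ increases the expectation in (16) by at most 1. This choice is independent of the block, of $y_0$, and of the given process.

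*Step 3: comparison with (6).* Backward induction gives

$$
V_j(\bar y(s_j))\le\mathrm E\Big[\int_{s_j}^L\ell(\bar y,s,\bar v)\,ds+L^2\sup_{[s_j,L]}\psi(\bar y)\,\Big|\,\mathcal F_{s_j}\Big].
$$

Indeed, $V_j\le Q_j(\cdot,\bar v(s_j))$, and both entries of the maximum in (6) are at most

$$
\mathrm E\Big[\int_{s_{j+1}}^L\ell(\bar y,s,\bar v)\,ds+L^2\sup_{[s_j,L]}\psi(\bar y)\,\Big|\,\mathcal F_{s_{j+1}}\Big].
$$

Taking $j=0$ and the supremum over $y_0$ yields

$$
\Gamma(I)\le\mathrm EZ_I+C\varepsilon_L(L+\mathrm EZ_I).\tag{17}
$$

Apply (17) first to the process that starts the block at $y^*=0$ and uses the minimum-norm input with $v^*=a-k(y^*)$. Lemma 1 gives $\mathrm EZ_I\le CL$, so $\Gamma(I)\le CL$.

For a general process, there is nothing to prove if $\mathrm EZ_I\ge\Gamma(I)$. Otherwise $\mathrm EZ_I\le CL$, and (17) gives $\Gamma(I)\le\mathrm EZ_I+C\varepsilon_LL$. Since $\varepsilon_L\to0$ as $L\to\infty$, the lemma follows. ∎

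### Proof of Lemma 4

Put $\hat c_i(w)=c_i\mathbf 1\{w_i=\hat w_i\}/p_i$. Under $\pi_i$, its mean is $c_i$ and its second moment is $c_i^2/p_i$. The inequalities $\exp(-z)\le1-z+z^2/2$ for $z\ge0$ and $\log(1+z)\le z$ give

$$
\log\sum_{w'}\pi_i(w')\exp(-\gamma\hat c_i(w'))\le-\gamma c_i+\frac{\gamma^2c_i^2}{2p_i}.
$$

By (5), the sum of the left sides over $i$ is at least $-\log|\mathcal D|-\gamma\sum_i\hat c_i(w)$. Averaging over the drawn letter gives $\mathrm E\hat c_i(w)\le\mu_i(w_i)$ and $\mathrm E[c_i^2/p_i]\le n_AB^2$. Taking expectations and dividing by $\gamma$ proves the lemma. ∎
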